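# Decay Rates of Switched Homogeneous Systems Whose Modes Have Different Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how fast switching can drive a system to the origin when its modes are homogeneous of different degrees. We assume that the system is stabilizable and that the direction of its state can be steered at will. Outside a critical case, the best polynomial decay exponent is $1/(d-1)$ for one of the degrees $d$, which we identify. In the critical case it can take any intermediate value, even in the plane.

When every mode is linear or of degree $d$, and the linear modes cannot contract exponentially, we find the rate up to a constant factor. No trajectory is $o\big((tM(t))^{-1/(d-1)}\big)$, where $M$ is the maximal growth of the time-reversed linear modes. This rate is attained if $M$ is bounded or a coupling condition holds. For one linear mode with no stable eigenvalue and generic polynomial modes of degree $d$, the rate is $t^{-k/(d-1)}$, where $k$ is the size of the largest Jordan block on the imaginary axis ($k=1$ if there is none). In that case the cost $\int\|y\|^p dt$ can be made finite exactly when $p>(d-1)/k$.

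**Index Terms**

Switched systems, Homogeneous systems, Decay rates, Optimal control, Marginal instability

## I. INTRODUCTION

This paper concerns the fastest convergence that switching can produce among homogeneous vector fields of different degrees. A single stable field of degree $d>1$ decays like $t^{-1/(d-1)}$. One might expect a switched system to inherit the rate of the slowest mode that it cannot do without. We give conditions under which this is true, and show what can happen otherwise.

The question comes from Rinehart, Dahleh, and Kolmanovsky [1], who allow each mode its own degree $d_i$. They remove the degrees from the problem by means of the running cost $\|y\|^{1+d_i}$, the time change of [2], and the state-dependent sampling period of [3]. Physical time is removed with them. It returns in their simulation of one linear and one cubic mode, which slows down markedly near the origin. Could another switching law avoid this slowdown? Would the ordinary quadratic cost have been finite?

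A small example shows that the degrees alone do not decide. Take the unstable planar modes $(0,-y_1^3)$ and $(y_2,0)$, and start at $(r,r^2)$. Apply the first mode for time $5/(4r)$ and the second for time $6/r$. The state is then $-(r/2,(r/2)^2)$. Repeating this gives decay of order $1/t$, which is the rate of neither a linear nor a cubic system.

Our results assume stabilizability and controllability of directions (Assumptions 1 and 2).

- Theorem 1 places the optimal decay exponent in an interval, which is a single point unless a certain contraction exponent vanishes. Theorem 2 shows that every interior point of the interval occurs. It also gives a continuum of exponents for one cubic and one quintic polynomial mode in the plane.
- Theorem 3, the main result, treats any number of linear modes together with modes of one higher degree, in any dimension. If the linear modes cannot contract exponentially, it gives a speed limit, which is attained under a coupling condition. Marginal instability of the linear modes in reversed time then speeds up convergence.
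- Theorem 4 treats one linear mode under an explicit coupling condition, and determines which costs $\int\|y\|^p dt$ can be made finite. Proposition 4 shows that the sampling rule of [1], [3] loses the whole speed-up, however small its base period.

Earlier work on switched homogeneous systems treats stability under dwell-time constraints [4], [5], rates for stable modes with a common weak Lyapunov function [6], and planar criteria for stabilizability or stability [7], [8]. Optimal exponential rates for switched linear systems are studied in [9]. We know of no earlier determination of optimal rates for mixed degrees.

The function $M$ is the subject of the theory of marginal instability [10]–[12], and bounds on such growth are used in [13] to control perturbations of the joint spectral radius. For a single differential equation, power-law solutions balancing a degenerate linear part against nonlinear terms are classical [14]. Our speed limit uses the equally classical integral equation from infinity [15]. The main work is to attain that limit by switching, for linear families that have no normal form.

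## II. SWITCHED HOMOGENEOUS SYSTEMS WITH MIXED DEGREES

### A. Notation and Assumptions

We consider

$$\dot y(t)=g_{i(t)}(y(t)),\qquad y(t)\in\mathbb R^n. \tag{1}$$

There are finitely many modes. Each $g_i$ is locally Lipschitz and satisfies $g_i(\lambda y)=\lambda^{d_i}g_i(y)$ for $\lambda>0$, with $d_i\ge1$. A switching law $i(\cdot)$ is piecewise constant, with finitely many switches in bounded intervals. A *trajectory* is a nonzero solution defined on $[0,\infty)$.

Fix $G>0$ with $\|g_i(y)\|\le G\|y\|^{d_i}$ for all $i$. In the unit ball, $|\frac{d}{dt}\log\|y\||\le G$. Hence a nonzero solution cannot reach the origin in finite time, and $\int_0^\infty\|y\|^pdt<\infty$ implies $y(t)\to0$. The letter $C$ denotes positive constants that may change from line to line, and $\asymp$ denotes equality up to constant factors.

*Assumption 1:* From every nonzero state, some trajectory tends to the origin.

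*Assumption 2:* For all nonzero $x,x'$, some switching law steers $x$ in finite time to a positive multiple of $x'$.

In the plane, Assumption 2 holds as soon as one mode spirals.

*Definition 1:* The *optimal decay exponent* $\alpha^*$ is the supremum of those $\alpha$ for which every nonzero state has a trajectory with $\|y(t)\|=O(t^{-\alpha})$. A function $\rho$ is the *optimal rate* if every nonzero state has a trajectory that is $O(\rho(t))$, and no trajectory is $o(\rho(t))$. For $p>0$ and $y_0\ne0$, the *value function* is

$$J_p^*(y_0)=\inf\int_0^\infty\|y(t)\|^p\,dt,$$

where the infimum is over trajectories from $y_0$.

### B. Normalization and Scaling

Following [1], [2], the time change $ds=\|y\|^{d_i-1}dt$ turns (1) into the *normalized system*

$$\frac{dz}{ds}=\|z\|^{1-d_i}g_i(z). \tag{2}$$

Its modes have degree 1 and a common global Lipschitz constant $L>0$. In particular, $\log\|z(s)\|$ is $L$-Lipschitz.

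For each degree $d$ that occurs in (1), define the *contraction exponent*

$$\mu_d=\lim_{s\to\infty}\frac1s\log\sup\frac{\|z(0)\|}{\|z(s)\|}.$$

The supremum is over nonzero solutions of (2) that use only modes of degree at most $d$. By subadditivity, the limit exists and equals the infimum over $s>0$. It is nondecreasing in $d$, and $|\mu_d|\le L$.

*Proposition 1:* Let Assumption 2 hold and let $y$ be a trajectory. From every nonzero state there is a trajectory $\hat y$ with $\hat y(t_1+h(t))=\lambda y(t)$, for some $t_1\ge0$, $\lambda>0$, and increasing bi-Lipschitz $h$ with $h(0)=0$.

*Proof:* Steer to some $\lambda y(0)$ in time $t_1$. Then follow the modes of $y$ with the clock $h(t)=\int_0^t\lambda^{1-d_{i(\tau)}}d\tau$. ■

It therefore suffices to construct one fast trajectory.

*Proposition 2:* Let Assumption 1 hold and let $\bar d=\max_i d_i$. Then $\mu_{\bar d}>0$. If $\bar d>1$, every nonzero state has a trajectory that is $O(t^{-1/(\bar d-1)})$.

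*Proof:* We use the covering argument of [1, Prop. A.1]. Under (2), each unit vector can be steered into the open ball of radius $1/2$, and the same law works for nearby vectors. By compactness and homogeneity, any state can have its norm halved within a fixed normalized time. Repeated halving gives $\mu_{\bar d}>0$. During the $m$th halving the norm is comparable to $2^{-m}$, so it takes physical time at most $C2^{m(\bar d-1)}$. Summing these times gives the rate. ■

## III. THE DECAY EXPONENT FOR ARBITRARY DEGREES

### A. General Bounds

Under Assumption 1, let $d_-$ be the least degree with $\mu_d\ge0$, and let $d_+$ be the least degree with $\mu_d>0$. In this section, write $b=d_--1$ and $a=d_+-1$.

*Theorem 1:* Under Assumptions 1 and 2, and with $1/0=\infty$,

$$\frac1{d_+-1}\le\alpha^*\le\frac1{d_--1}. \tag{3}$$

The function $J_p^*$ is everywhere finite if $p>a$, and everywhere infinite if $p\le b$. If $d_+=1$, convergence can be made exponential.

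*Proof:* We first construct a fast trajectory, using only modes of degree at most $d_+$. Put $\mu=\mu_{d_+}$ and fix $0<\epsilon<\mu$.

For every $S$, some solution of (2) satisfies $\|z(S)\|\le2e^{-\mu S}\|z(0)\|$. The function $\log\|z(s)\|+(\mu-\epsilon)s$ is $2L$-Lipschitz and falls by at least $\epsilon S-\log2$ over $[0,S]$. The distance from its maximizer to $S$ therefore tends to infinity with $S$. Restarting at the maximizer and rescaling gives solutions $z^m$, on intervals whose lengths tend to infinity, with

$$\|z^m(0)\|=1,\qquad \|z^m(s)\|\le e^{-(\mu-\epsilon)s}.$$

A subsequence converges locally uniformly to a curve $\bar z$.

This curve need not come from a switching law, so we shadow it backward in time, as in [16]. For each integer $l\ge0$, choose $z^{m_l}$ within $\delta e^{-2Ll}$ of $\bar z$ on $[l,l+1]$, and use its switching law on $[l,l+1)$. Under the concatenated law, consider the solution that agrees with $z^{m_K}$ on $[K,K+1]$. By Gronwall's inequality, its distance from $\bar z$ on $[l,l+1]$, for $l\le K$, is at most

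$$\delta e^{-2Ll}+\sum_{j>l}2\delta e^{-2L(j-1)}e^{L(j-l)}\le C\delta e^{-2Ll}.$$

Take $\delta$ small and let $K\to\infty$ along a subsequence. After rescaling, we obtain a nonzero solution of (2) with

$$C^{-1}e^{-(\mu+\epsilon)s}\le\|z(s)\|\le e^{-(\mu-\epsilon)s}.$$

The left inequality follows from the definition of $\mu$.

Physical time satisfies $1\le dt/ds\le\|z\|^{-a}$. If $a=0$, the decay is exponential. Otherwise $t\le Ce^{a(\mu+\epsilon)s}$, so

$$\|y(t)\|=O\big(t^{-(\mu-\epsilon)/(a(\mu+\epsilon))}\big).$$

Also, $\int\|y\|^pdt\le\int\|z\|^{p-a}ds<\infty$ for $p>a$. Apply Proposition 1 and let $\epsilon\to0$.

For the remaining claims we may assume $b>0$. It suffices to show that $y\to0$ forces $\int\|y\|^bdt=\infty$. Suppose $\|y\|\le1$ from time $t_0$ on. Call a mode *slow* if its degree is at least $d_-$. The normalized time $\sigma$ spent in slow modes during $[t_0,t]$ is at most $\int_{t_0}^t\|y\|^b$. We are therefore done if

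$$\log\|y(t_0)\|-\log\|y(t)\|\le C(1+\sigma). \tag{4}$$

This is immediate if all modes are slow. Otherwise, the other modes have a negative contraction exponent. Hence there is an $S$ such that every solution of (2) using only those modes at least doubles its norm in time $S$.

Consider a window of normalized length $S$ that contains slow time $\sigma'$. Replacing the slow modes by a fixed mode that is not slow moves the endpoint by at most $C_0\sigma'$ times the initial norm, where $C_0=2Le^{2LS}$. If $C_0\sigma'\le1$, the norm thus does not decrease over the window. If $C_0\sigma'>1$, its logarithm decreases by at most $LS\le LSC_0\sigma'$. Summing over windows, and allowing $LS$ for the last incomplete one, gives (4). ■

*Remark 1:* We have $d_-=d_+$ unless some $\mu_d$ vanishes, which we call the *critical case*. Replacing every $g_i$ by $g_i-\eta\|y\|^{d_i-1}y$, with $\eta\ge0$, multiplies the solutions of (2) by $e^{-\eta s}$. This preserves both assumptions and adds $\eta$ to every $\mu_d$. So only finitely many $\eta$ are critical. The critical case does, however, include a chain of integrators as the only linear mode.

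### B. Intermediate Exponents

*Theorem 2:*

(i) Given $1\le d_-<d_+$, every number strictly between the bounds in (3) equals $\alpha^*$ for a planar two-mode system that has these values of $d_\pm$ and satisfies Assumptions 1 and 2.

(ii) Let $y^\perp=(-y_2,y_1)$ and $\gamma>1/2$. The polynomial modes

$$g_1(y)=y_2^2\,y^\perp-\gamma y_1y_2\,y,\qquad g_2(y)=\|y\|^4y^\perp$$

satisfy Assumptions 1 and 2, and $\alpha^*=(1+2\gamma)/(2+8\gamma)$. These values fill $(1/4,1/3)$.

*Proof:* We use polar coordinates $(r,\theta)$. In both parts mode 2 is a rotation, so Assumption 2 holds.

(i) For $m>1$, take

$$\text{mode 1: }\ \dot\theta=r^b|\sin\theta|^m,\quad \dot r=-r\dot\theta;\qquad\text{mode 2: }\ \dot\theta=r^a,\quad \dot r=0.$$

Mode 1 alone lowers $\log r$ by an amount in $[0,\pi]$, so $\mu_{1+b}=0$. Put $q=a-(a-b)/m$, which ranges over $(b,a)$.

Start at radius $R$ with $\theta\in\pi\mathbb Z$, and let $\epsilon=\min\{1,R^{(a-b)/m}\}$. Use mode 2 for the first and last $\epsilon$ radians of the next half-turn, and mode 1 in between. The radius is multiplied by a factor in $[e^{-\pi},e^{-1}]$. For $R\le1$, the time taken is at most

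$$C(\epsilon R^{-a}+\epsilon^{1-m}R^{-b})=2CR^{-q}.$$

Repetition gives $r=O(t^{-1/q})$.

Conversely, $r\to0$ requires $\theta\to\infty$. Suppose a multiple of $\pi$ is passed at radius $R\le1$. During the next $\epsilon$ radians, $R/e\le r\le R$ and $\dot\theta\le R^a$ in either mode. Each such passage contributes at least $e^{-q}$ to $\int r^qdt$. This integral diverges, so $\alpha^*=1/q$.

(ii) Mode 1 has $\dot\theta=r^2\sin^2\theta$ and conserves $u=r^{1/\gamma}\sin\theta$. Put $q=(2+8\gamma)/(1+2\gamma)$.

From radius $R$ and angle $0$, rotate to the angle $\epsilon=c_0R^{2/(1+2\gamma)}$. Here $c_0>0$ is a small constant chosen once for the initial state. Apply mode 1 until $\theta>\pi/2$ and $r$ has risen back to $R/2$, which happens when $\sin\theta=2^{1/\gamma}\sin\epsilon$. Then rotate to the angle $\pi$. Throughout, $r\le R$, and the time taken is at most

$$C\epsilon R^{-4}+R^{-2}(\sin\epsilon)^{-2\gamma}\int_0^\pi(\sin\theta)^{2\gamma-2}d\theta\le CR^{-q}.$$

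Repetition gives $r=O(t^{-1/q})$.

Conversely, suppose $r=O(t^{-\alpha})$ with $\alpha>1/q$. The angle is nondecreasing, and $d\log r=-\gamma\cot\theta\,d\theta$ in mode 1. Since $\cot\theta$ is bounded above just to the left of any angle, $r\to0$ forces $\theta\to\infty$. In both modes $|\dot u|\le r^{4+1/\gamma}$, so $|u|=O(t^{1-\alpha(4+1/\gamma)})$. At large times with $|\sin\theta|\ge1/2$,

$$\dot\theta\le r^2\le(2|u|)^{2\gamma}\le Ct^{2\gamma-\alpha(8\gamma+2)}.$$

The right side is integrable, which contradicts $\theta\to\infty$. ■

## IV. THE OPTIMAL RATE IN THE PRESENCE OF LINEAR MODES

From now on, the system has linear modes $A_iy$ and nonlinear modes $g_j$ of a common degree $d=1+a>1$, with at least one of each. If $\mu_1>0$, Theorem 1 gives exponential convergence under Assumptions 1 and 2. We therefore study the case $\mu_1\le0$.

### A. Backward Growth and Coupling

Let $\mathcal S_T$ be the set of products $e^{-s_1A_{i_1}}\cdots e^{-s_mA_{i_m}}$ with $s_l\ge0$ and $\sum_l s_l\le T$. Let $\mathcal S=\bigcup_T\mathcal S_T$, and define

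$$M(T)=\sup_{\Phi\in\mathcal S_T}\|\Phi\|,\qquad \rho(t)=\big(tM(t)\big)^{-1/a}.$$

The function $M$ is continuous and nondecreasing, with $M(0)=1$. If $\mu_1\le0$, Proposition A.1 in the Appendix provides a constant $D$ such that

$$M(2T)\le DM(T)\quad\text{for all }T\ge0. \tag{5}$$

A subspace is *invariant* if every $A_i$ preserves it. For $v\ne0$, define the invariant subspace

$$W(v)=\operatorname{span}\{\Psi'g_j(\Psi v):\ \Psi,\Psi'\in\mathcal S,\ j\text{ a nonlinear mode}\}.$$

*Definition 2:* The system is *coupled* if there is a nonzero invariant subspace $V$ with the following properties, where $P$ is the orthogonal projection onto $V^\perp$.

- (C1) $\sup_{\Phi\in\mathcal S_T}\|P\Phi\|=o(M(T))$.
- (C2) For each nonzero $v\in V$, $\ \liminf_{T\to\infty}\sup_{\Phi\in\mathcal S_T}\|\Phi|_{W(v)}\|/M(T)>0$.

In words, the fastest backward growth ends near $V$, and from $V$ the nonlinear modes can excite that growth again. Taking $V=\mathbb R^n$, a sufficient condition is the Kalman-type rank condition

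$$W(v)=\mathbb R^n\quad\text{for all }v\ne0. \tag{6}$$

### B. The Main Result

*Theorem 3 (Optimal rate):* Suppose $\mu_1\le0$.

(i) Every trajectory satisfies $\limsup_{t\to\infty}\|y(t)\|/\rho(t)\ge(aG)^{-1/a}$.

(ii) Let Assumption 2 hold. Suppose either that $M$ is bounded and Assumption 1 holds, or that $M$ is unbounded and the system is coupled. Then $\rho$ is the optimal rate. In particular, if $M(T)=T^{\beta+o(1)}$, then

$$\alpha^*=\frac{1+\beta}{d-1}.$$

*Proof of (i):* Write $\dot y=A(t)y+w(t)$, where $w=0$ in the linear modes and $A(t)=0$ in the others. Then $\|w\|\le G\|y\|^d$. For $s\ge t$, the transition matrix $\Phi(t,s)$ of $A(\cdot)$ from time $s$ back to time $t$ lies in $\mathcal S_{s-t}$.

Fix $t_0>0$, and suppose that $\eta=\sup_{t\ge t_0}\|y(t)\|/\rho(t)$ is finite. We have $M(s)\rho(s)^d=\rho(s)/s$, and $\rho(s)\le\rho(t)(t/s)^{1/a}$ for $s\ge t$. Hence, for $t\ge t_0$, the integral $u(t)=\int_t^\infty\Phi(t,s)w(s)\,ds$ converges, and

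$$\|u(t)\|\le G\eta^d\int_t^\infty\frac{\rho(s)}s\,ds\le aG\eta^d\rho(t).$$

The function $x=y+u$ solves $\dot x=A(t)x$ and tends to zero. By Proposition A.1(b), $x=0$. Thus $0<\eta\le aG\eta^{1+a}$, so $\eta\ge(aG)^{-1/a}$ for every $t_0$. ■

*Proof of (ii):* If $M$ is bounded, use (i) and Proposition 2. Suppose that $M$ is unbounded. We work in reversed time and build a solution that leaves the origin quickly. At each stage, a nonlinear mode creates a small displacement and the linear modes amplify it.

*Step 1: A uniform form of coupling.* There are $\epsilon,c\in(0,1]$, a time $T_*$, a finite set $\mathcal F\subset\mathcal S_{T_*}$, and finite sets $\mathcal F_T\subset\mathcal S_T$ with the following property. Whenever $T\ge T_*$ and $\|Px\|\le\epsilon\|x\|$, some $\Psi\in\mathcal F$, $\Phi\in\mathcal F_T$, and $j$ satisfy

$$\|\Phi g_j(\Psi x)\|\ge cM(T)\|x\|^d. \tag{7}$$

To see this, fix a unit vector $v\in V$ and a basis $\Psi_l'g_{j_l}(\Psi_lv)$ of $W(v)$. By (C2) and (5), there is a $c_v>0$ such that, for all large $T$, some $\Phi'\in\mathcal S_{T/2}$ maps some basis vector to a vector of norm at least $c_vM(T)$. For large $T$, the corresponding product $\Phi=\Phi'\Psi_l'$ lies in $\mathcal S_T$.

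Because $\|\Phi\|\le M(T)$, the bound persists with constant $c_v/2$ on a neighborhood of $v$ that does not depend on $T$. Finitely many such neighborhoods cover the unit sphere of $V$. For small $\epsilon$, they also cover all unit vectors with $\|Px\|\le\epsilon$. Finally, replace the bounded set $\mathcal S_T$ by a sufficiently fine finite net, halving the constant once more. Homogeneity gives (7).

*Step 2: The scales.* Let $\varphi_j^\tau$ be the flow of $-g_j$. By homogeneity and the Lipschitz property, there is a $C_1\ge1$ such that the following holds. If $\Psi\in\mathcal F$, $\|x\|=R$, and $0\le\tau\le1/(C_1R^a)$, then $\delta=\varphi_j^\tau(\Psi x)-\Psi x$ is defined, and

$$\|\delta\|\le C_1\tau R^d,\qquad\|\delta+\tau g_j(\Psi x)\|\le C_1\tau^2R^{d+a}. \tag{8}$$

By Proposition A.1(a), there is a unit vector $v_0\in V$ with $C_2=\sup_{\Phi\in\mathcal S}\|\Phi v_0\|<\infty$. Set

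$$\kappa=3/c,\qquad C_3=C_2+2D^2C_1\kappa,\qquad\Lambda=\max\{2C_3/\epsilon,\ (2D)^{1/a}\}\ge2.$$

Let $R_m=\Lambda^{-m}$, and define $T_m$ by

$$T_mM(T_m)R_m^d=\kappa R_{m-1}. \tag{9}$$

The product $T_mM(T_m)$ grows by the factor $\Lambda^a\ge2D$ at each step, so (5) gives $T_{m+1}\ge2T_m$. Also, $T_mR_m^a=\kappa\Lambda/M(T_m)\to0$. Using (C1), we can choose $m_0$ so that for all $m>m_0$,

$$T_m\ge T_*,\qquad C_1T_mR_m^a\le\frac c3,\qquad C_1\kappa\sup_{\Phi\in\mathcal S_{T_m}}\|P\Phi\|\le\frac\epsilon2M(T_m). \tag{10}$$

*Step 3: Finitely many stages.* Fix $K>m_0$ and put $x_K=R_Kv_0$. We construct $x_{K-1},\dots,x_{m_0}$ with

$$\|x_m\|=R_m,\qquad\|Px_m\|\le\epsilon R_m. \tag{11}$$

Consecutive points will be related by

$$x_{m-1}=\Phi_m\varphi_{j_m}^{\tau_m}(\Psi_mx_m)=\Phi_m(\Psi_mx_m+\delta_m), \tag{12}$$

where $\Psi_m\in\mathcal F$, $\Phi_m\in\mathcal F_{T_m}$, and $0\le\tau_m\le T_m$. For any such choice, (8) and (9) give

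$$\|\delta_m\|\le C_1\kappa R_{m-1}/M(T_m). \tag{13}$$

Suppose that $x_K,\dots,x_m$ have been constructed, with $m>m_0$. We first show that the linear modes cannot amplify $x_m$ much further. Let $\Theta\in\mathcal S_{2T_m}$, and expand $\Theta x_m$ using (12). The term containing $x_K$ has norm at most $C_2R_K$. For $l>m$, the matrix multiplying $\delta_l$ has total duration at most $2(T_m+\dots+T_l)\le4T_l$, so its norm is at most $D^2M(T_l)$. Therefore

$$\|\Theta x_m\|\le C_2R_K+D^2C_1\kappa\sum_{l>m}R_{l-1}\le C_3R_m\le\frac\epsilon2R_{m-1}. \tag{14}$$

Choose $\Psi_m,\Phi_m,j_m$ by (7), with $x=x_m$ and $T=T_m$. For $\tau_m=0$, the vector (12) has norm at most $R_{m-1}/2$, by (14). For $\tau_m=T_m$, (7)–(10) give

$$\|\Phi_m\delta_m\|\ge T_mM(T_m)R_m^d\,(c-C_1T_mR_m^a)\ge2R_{m-1},$$

so (12) has norm at least $3R_{m-1}/2$. Some intermediate $\tau_m$ thus gives $\|x_{m-1}\|=R_{m-1}$. By (14), (13), and (10),

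$$\|Px_{m-1}\|\le\|\Phi_m\Psi_mx_m\|+\|P\Phi_m\|\,\|\delta_m\|\le\epsilon R_{m-1}.$$

This proves (11) for $m-1$ and completes the induction.

Every state visited during this stage has the form $\Theta x_m+\Theta'\delta$, where $\Theta\in\mathcal S_{2T_m}$, $\Theta'\in\mathcal S_{T_m}$, and $\delta$ obeys the bound (13). Its norm is therefore at most $(1+C_1\kappa)R_{m-1}$.

*Step 4: Passage to the limit.* Fix a factorization into exponentials, of the allowed duration, for each element of $\mathcal F$ and of each $\mathcal F_{T_m}$. Let $K\to\infty$ along a diagonal subsequence on which, for every $m$, the triple $(\Psi_m,\Phi_m,j_m)$ is eventually constant and $\tau_m$ and $x_m$ converge. The limits satisfy (11), (12), and the bound on intermediate states.

In forward time, stage $m$ takes $x_{m-1}$ to $x_m$ with finitely many switches and lasts at most $3T_m$. Concatenate the stages $m>m_0$. The result tends to the origin, so its total duration is infinite, and it is a trajectory. A time $t$ in stage $m$ satisfies $t\le6T_m$. By (9) and (5),

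$$\|y(t)\|\le CR_{m-1}\le C\rho(T_m)\le C\rho(t).$$

Proposition 1 and (5) transfer this bound to every nonzero initial state. Part (i) shows that it is optimal. ■

### C. One Linear Mode

Let $A$ be the only linear mode, and suppose that it has no eigenvalue with negative real part. Let $k$ be the size of its largest Jordan block on the imaginary axis, with $k=1$ if there is none. Write $A=B+N$ for the decomposition into commuting semisimple and nilpotent parts. Let $\Pi$ be the spectral projection for the imaginary axis, and put $H=N^{k-1}\Pi$.

*Theorem 4:* In this setting, let Assumption 2 hold. If $k=1$, let Assumption 1 hold. If $k\ge2$, suppose that

$$\text{for every nonzero }v\in\operatorname{range}H,\text{ some }j\text{ satisfies }Hg_j(v)\ne0. \tag{15}$$

Then the optimal rate is $t^{-k/(d-1)}$. For every $y_0\neq0$, the value $J_p^*(y_0)$ is finite if and only if $p>(d-1)/k$.

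*Proof:* If $k=1$, then $M$ is bounded. If $k\ge2$, then

$$e^{-sA}=\frac{(-s)^{k-1}}{(k-1)!}\,e^{-sB}H+O\big((1+s)^{k-2}\big).$$

On $V=\operatorname{range}H$, the maps $e^{-sB}$ and their inverses are uniformly bounded. Hence $M(T)\asymp(1+T)^{k-1}$, condition (C1) holds, and (15) gives (C2). In both cases, Theorem 3 gives the rate, and with it finiteness for $p>a/k$.

It remains to exclude a trajectory with $\int\|y\|^pdt<\infty$ for $p=a/k$. This also covers smaller $p$, because finite cost implies $y\to0$.

For such a trajectory there are arbitrarily large $t$ with $R:=\|y(t)\|=\max_{s\ge t}\|y(s)\|\le1$. Put $\epsilon=\int_t^\infty\|y\|^p$ and $S=R^{-p}$. Let $\sigma(s)$ be the time spent in the linear mode during $[t,s]$. If $\sigma(t')\le S$, variation of constants gives, for $t\le s\le t'$,

$$\big\|y(s)-e^{(\sigma(s)-\sigma(t'))A}y(t')\big\|\le M(S)\,GR^{d-p}\epsilon\le C\epsilon R. \tag{16}$$

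Here we used $d-p=1+(k-1)p$. Take $t$ so large that $C\epsilon\le1/2$.

If $\sigma$ never reaches $S$, setting $s=t$ and letting $t'\to\infty$ in (16) gives $R\le R/2$. So we can choose $t'$ with $\sigma(t')=S$. By (16), the vector $x=e^{-SA}y(t')$ has norm at least $R/2$.

For $\sigma\ge0$, the matrices $e^{-\sigma B}$ are bounded, so $\|e^{\sigma A}x\|\ge C^{-1}\|e^{\sigma N}x\|$. Every vector polynomial $f$ of degree less than $n$ satisfies $\int_0^S\|f\|^p\ge C^{-1}S\|f(0)\|^p$. This follows by rescaling to $S=1$ and using compactness of the unit sphere of coefficients. Combining these facts with (16), we obtain a constant $c_1>0$, independent of $t$, with

$$c_1SR^p\le\int_0^S\|e^{\sigma A}x\|^pd\sigma\le2^p\big(\epsilon+S(C\epsilon R)^p\big).$$

Since $SR^p=1$ and $\epsilon\to0$ as $t\to\infty$, this is a contradiction. ■

For cubic modes under these hypotheses, the quadratic cost can thus be made finite exactly when $A$ has a nontrivial Jordan block on the imaginary axis.

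### D. When Coupling Holds

*Proposition 3:* Fix linear modes with $\mu_1\le0$ and $M$ unbounded. Let the nonlinear modes range over homogeneous polynomial fields of an integer degree $d\ge2$. The system is coupled for almost every choice of coefficients in each of the following cases:

(a) there is only one linear mode;

(b) some convex combination $A_0$ of the $A_i$ has one Jordan block per eigenvalue;

(c) there are at least $2n-1$ nonlinear modes.

*Proof:* (a) Let $V=\operatorname{range}H$. The linear map $g\mapsto Hg|_V$ is onto the space of homogeneous polynomial maps $V\to V$ of degree $d$. Those with a nontrivial zero have vanishing resultant and form a null set. So (15) holds almost everywhere.

(b) If $W(v)\ne\mathbb R^n$, some complex left eigenvector $\ell$ of $A_0$ annihilates $W(v)$. By the Lie product formula, $\ell g_j(e^{-sA_0}v)=0$ for $s\ge0$, and hence for all complex $s$. Let $s\to\infty$ along a complex ray on which the numbers $\operatorname{Re}(s\lambda)$ differ for distinct eigenvalues $\lambda$. After division by suitable scalars, $e^{-sA_0}v$ converges to an eigenvector $u$, so $\ell g_j(u)=0$. Up to scalars there are finitely many pairs $(\ell,u)$, and each imposes a nontrivial linear condition on $g_j$. Thus (6) holds almost everywhere.

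(c) If (6) fails, there are real unit vectors $\ell,v$ with $\ell^\top g_j(v)=0$ for all $j$. For fixed $(\ell,v)$, these are at least $2n-1$ independent linear conditions on the coefficients. The pairs $(\ell,v)$ form a manifold of dimension $2n-2$, so the exceptional coefficients form a null set. ■

In the plane, no coupling hypothesis is needed, and the continuum of Theorem 2 disappears.

*Corollary 1:* Let $n=2$, let every mode be linear or of degree $d$, and let Assumptions 1 and 2 hold. If $\mu_1>0$, exponential convergence is possible. If $\mu_1\le0$, the optimal rate is $t^{-2/(d-1)}$ when some $A_i$ is nonzero and nilpotent, and $t^{-1/(d-1)}$ otherwise.

*Proof:* The first claim is part of Theorem 1, so let $\mu_1\le0$. If there is no invariant line, Proposition A.1(a) shows that $M$ is bounded. In particular, no $A_i$ is then nonzero and nilpotent. Otherwise, in an orthonormal basis,

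$$-A_i=\begin{pmatrix}-p_i&c_i\\0&-q_i\end{pmatrix},\qquad p_i,q_i\ge0.$$

A product of duration $T$ has diagonal entries in $(0,1]$ and off-diagonal entry

$$\int_0^Tc(s)\exp\Big(-\int_s^Tp-\int_0^sq\Big)ds.$$

If no $A_i$ is nonzero and nilpotent, then $|c_i|\le C(p_i+q_i)$, and this entry is at most $2C$ in modulus. So $M$ is again bounded.

If some $A_i$ is nonzero and nilpotent, then $M(T)\asymp1+T$, and (C1) holds for $V=\mathbb Re_1$. By Assumption 2, neither ray of $V$ is invariant under all modes. Hence, for each nonzero $v\in V$, some $g_j(v)$ lies outside $V$. The nilpotent mode amplifies this vector linearly, which gives (C2). Theorem 3 applies in all cases. ■

## V. APPLICATION TO SAMPLED CONTROL

The controllers of [1], which follow [3], select a mode $i$ at a state $x$ and hold it for time $T_0\|x\|^{1-d_i}$. For the degree-weighted cost of [1], the loss due to sampling vanishes as $T_0\to0$. For an unweighted cost, the loss can be infinite for every $T_0$.

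*Proposition 4:* In the setting of Section IV, let $\mu_1\le0$ and $T_0>0$. Every trajectory generated with this sampling rule has $\int_0^\infty\|y\|^{d-1}dt=\infty$. In particular, none is $O(t^{-\alpha})$ with $\alpha>1/(d-1)$.

*Proof:* We may assume $y\to0$. By Proposition A.1(b), nonlinear modes are selected infinitely often. In such a mode, $\frac d{dt}\|y\|^{-a}\le aG$. During a hold that starts at $x$, we therefore have $\|y\|^a\ge\|x\|^a/(1+aGT_0)$. Each such hold contributes at least $T_0/(1+aGT_0)$ to the integral. ■

In contrast, the construction for unbounded $M$ in Theorem 3 uses a nonlinear mode for normalized time $O(1/M(T_m))$ at stage $m$. This eventually falls below any fixed $T_0$.

## VI. EXAMPLES

*Example 1:* The system simulated in [1] is

$$g_1(y)=\begin{pmatrix}0.1y_1^3-y_2^3\\10y_1^3+0.1y_2^3\end{pmatrix},\qquad g_2(y)=\begin{pmatrix}0.1&-10\\1&0.1\end{pmatrix}y.$$

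In mode 1, $\dot\theta\ge0.8r^2$, which gives Assumption 2. In the same mode, $E=10y_1^4+y_2^4$ satisfies $\dot E\le0.4r^2E$. A quarter-turn from the $y_2$-axis thus multiplies $r^4$ by at most $e^{\pi/4}/10<1$. In mode 2, a quarter-turn from the $y_1$-axis multiplies $r$ by $e^{\pi/(20\sqrt{10})}/\sqrt{10}<1$. Alternating the two gives Assumption 1.

The linear mode has eigenvalues $0.1\pm\mathrm i\sqrt{10}$, so $k=1$. By Theorem 4, the optimal rate is $t^{-1/2}$ and $J_2^*\equiv\infty$. No switching law avoids the slowdown observed in [1].

Now replace $g_2$ by the double integrator $(y_2,0)$. Then $k=2$ and $Hg_1(\pm e_1)=\pm10e_1$, so (15) holds. The optimal rate becomes $1/t$, and $J_2^*$ is finite. By Proposition 4, every controller that uses the sampling rule of Section V still has infinite quadratic cost.

*Example 2:* Coupling cannot be omitted in dimension three. Take the linear mode $(y_2,y_3,0)$ and the cubic modes $\pm\|y\|^2y_le_m$ for all $(m,l)\ne(3,1)$. The normalized cubic flows generate all matrices of positive determinant, so Assumptions 1 and 2 hold. Here $\rho(t)\asymp t^{-3/2}$, but no trajectory is even $o(1/t)$.

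Indeed, in every mode,

$$|\dot y_3|\le\|y\|^2(|y_2|+|y_3|),\qquad|\dot y_2|\le|y_3|+\|y\|^3,\qquad|\dot y_1|\le|y_2|+\|y\|^3.$$

Suppose that $\epsilon=\sup_{t\ge t_0}t\|y(t)\|<1/3$ for some $t_0\ge1$. On $[t_0,\infty)$, the bound $|y_2|+|y_3|\le\epsilon^2t^{-2}+\eta t^{-1}$ holds with $\eta=1$. Integrating the first two inequalities from infinity replaces $\eta$ by $\epsilon^2\eta$. By iteration, the bound holds with $\eta=0$. The third inequality then gives $|y_1|\le2\epsilon^2/t$. Hence $\epsilon\le3\epsilon^2$, a contradiction.

## VII. CONCLUSIONS AND FUTURE WORK

For stabilizable systems whose direction can be steered, the optimal decay exponent is that of one of the degrees, except possibly in the critical case. There, every intermediate exponent occurs. For linear modes that cannot contract exponentially, coupled to modes of degree $d$, the optimal rate is $(tM(t))^{-1/(d-1)}$.

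Our switching laws are open loop and depend on the exact initial state. We have not shown that the rates can be attained by robust feedback. It also remains to find the exact rate when coupling fails or the critical modes are nonlinear, and the exact threshold in $p$ for several linear modes.

## APPENDIX: ESTIMATES FOR THE LINEAR MODES

We use Barabanov's theorem [17] in the following form (see also [10], [11]). Suppose that finitely many real matrices $B_i$ have no common invariant subspace other than $\{0\}$ and the whole space. If the products of the matrices $e^{sB_i}$, $s\ge0$, grow subexponentially in their total duration, then they are uniformly bounded.

The facts below serve only as tools. Parts (a) and (b) are standard consequences of this theorem. Part (c) is the continuous-time form of the property called weak upper regular variation in [12].

*Proposition A.1:* Suppose $\mu_1\le0$.

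(a) In some basis, all $A_i$ are block upper triangular with irreducible diagonal families, and the diagonal blocks of the matrices in $\mathcal S$ are uniformly bounded. Every nonzero invariant subspace contains a vector $v\ne0$ for which $\mathcal Sv$ is bounded.

(b) If $A(t)$ is piecewise constant with values in $\{A_i\}\cup\{0\}$, no nonzero solution of $\dot x=A(t)x$ tends to zero.

(c) Inequality (5) holds.

*Proof:* (a) Since $\mu_1\le0$, the function $M$ is subexponential. Apply Barabanov's theorem to the successive quotients of a maximal chain of invariant subspaces. For the second claim, apply it to a minimal nonzero invariant subspace of the given one.

(b) We have $x(t_0)=\Phi_tx(t)$ with $\Phi_t\in\mathcal S$. Consider the last nonzero block component of $x(t_0)$. The later components vanish at all times. This component is therefore a bounded matrix times the corresponding component of $x(t)$, which cannot tend to zero.

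(c) Products in $\mathcal S$ are analytic in their durations, so a linear functional that vanishes on $\mathcal S_1$ vanishes on $\mathcal S$. The block diagonal parts of $\mathcal S$ thus form a bounded subset of the span of those of $\mathcal S_1$. Consequently, each $\Phi\in\mathcal S$ has the same diagonal blocks as some linear combination $E(\Phi)$ of elements of $\mathcal S_1$, whose coefficients have absolute sum at most a constant $C_4$.

Let $T\ge2n$. Write an element of $\mathcal S_{2nT}$ as $\Phi_1\cdots\Phi_{2n}$ with $\Phi_m\in\mathcal S_T$. Put $N_m=\Phi_m-E(\Phi_m)$ and expand $\prod_m(E(\Phi_m)+N_m)$. Each $N_m$ is strictly block upper triangular, so terms with $n$ or more such factors vanish.

In the remaining terms, substitute the definitions of $N_m$ and $E(\Phi_m)$ and expand again. The result is a linear combination of elements of $\mathcal S_{(n-1)T+2n}\subset\mathcal S_{nT}$, whose coefficients have absolute sum at most $(1+2C_4)^{2n}$. Hence $M(2nT)\le(1+2C_4)^{2n}M(nT)$. This proves (5) for large arguments, and enlarging $D$ covers the rest. ■
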